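# Sharp Detection Boundaries for Mediation with Arbitrary Nuisance Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A candidate mediator is null when one of its $K$ path coefficients vanishes, and its other coefficients are then nuisance effects. We test whether any of $m$ candidates is a mediator, given independent Gaussian estimates with known covariance. We construct one test that is valid for every configuration of nuisance effects. When the mediators' standardized coefficients lie between fixed powers of $\log m$, it matches an oracle who knows the distribution of all effects, up to a power of $\log m$ in the signal-to-noise ratio. For boundedly many mediator types with coefficients of order $\sqrt{\log m}$, the loss is of order $\sqrt{\log\log m}$, which is unavoidable. The method applies to every null set defined by polynomial equations. Among closed semialgebraic cones, these are the only null sets for which the oracle's boundary can always be attained. For mediation we derive the minimax detection boundary, which differs from the Ingster–Donoho–Jin boundary. We also find a range in which our test has full asymptotic power, while every procedure that controls the familywise error rate is powerless.

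## 1 Introduction

Genome-wide mediation studies look for variables that transmit the effect of an exposure to an outcome. A typical study examines a very large number of DNA methylation sites, few of which are expected to matter (Barfield et al., 2017; Huang, 2019).

A site is a mediator if the exposure affects it and it affects the outcome. Its null hypothesis is composite, since either effect may be present alone, and the joint significance test is very conservative when both are absent. Two-stage procedures recover power by first filtering out unpromising sites (Djordjilović et al., 2020; Wang et al., 2022; Xu and Chan, 2026). See Miles and Chambaz (2021) and Liu and Lin (2026) for other approaches to the individual hypotheses.

Leibovici and Goldberg (2021) observed that null parameters do not fall into a few separated cases. They fill a continuum and approach the origin at all rates, so the performance of a filter depends on how the null and alternative effects are distributed. Their analysis raises the question of what is lost because this distribution is unknown.

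We answer that question for the test of whether there is any mediator at all. This global null was considered by Djordjilović et al. (2019). It differs from the hypothesis that the indirect effects sum to zero (Lin et al., 2023). For a simple null, the detection boundary is due to Ingster (1997) and Donoho and Jin (2004), and Cai and Wu (2014) treat general alternatives. The closest work on two sequences is that of Cai and Tan (2015), Zhao et al. (2017a) and Zhao et al. (2017b), whose detection boundaries assume that both sequences are sparse. The last of these tests the independence of the two signal patterns by a bivariate higher criticism statistic. To our knowledge, no boundary was known for unrestricted nuisance effects.

In this work we show that unknown nuisance effects do not move the detection boundary for mediators whose standardized coefficients lie between fixed powers of $\log m$. The comparison is with an oracle who knows the distribution of the effects, and it holds separately for every nuisance distribution. The reason is algebraic. Among closed semialgebraic cones, the oracle's boundary can always be attained exactly when the null set is the zero set of a polynomial. In particular, it cannot be attained for the directional hypothesis that the indirect effect is nonpositive.

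We also find the worst case. Suppose that there are $m^{1-b}$ mediators, where $1/2<b<1$, and that both standardized coefficients of each are at least $\sqrt{2r\log m}$ in absolute value. The minimax boundary is

$$
r=\tfrac32\bigl(b-\tfrac12\bigr)\quad\text{for } b\le\tfrac78,\qquad r=\Bigl(1-\sqrt{(1-b)/2}\Bigr)^2\quad\text{for } b\ge\tfrac78 .
$$

Our test uses functions whose mean is zero at every null parameter. We obtain them by the differential method of Wijsman (1958), and combine them as in testing by betting (Shafer, 2021) and average likelihood ratio tests (Walther, 2013). The main step is to show that a finite-dimensional family of such functions serves all nuisance distributions at once. It rests on a log-concavity property of Gaussian mixtures.

Section 2 states the problem and bounds the power of the oracle, and Section 3 constructs the test. Section 4 compares the two and characterizes the null sets for which they match. Section 5 gives explicit boundaries for mediation and treats very weak mediators. Section 6 compares the test with existing procedures. Longer proofs are in the Appendix.

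## 2 Testing for Any Mediator

### 2.1 Definitions and Assumptions

Let $\theta^i\in\mathbb R^K$ collect the $K$ coefficients along the path of candidate $i$, each divided by its standard error. The usual mediation model has $K=2$. Like Leibovici and Goldberg (2021), we use the normal approximation and independent hypotheses. Thus we observe

$$
Z^i\sim \mathrm N(\theta^i,I_K),\qquad i=1,\dots,m,\quad\text{independently},
$$

where $m\ge3$. Given a nonempty closed set $\Theta_0\subsetneq\mathbb R^K$, we test

$$
H_0:\ \theta^i\in\Theta_0\ \text{ for all } i .
$$

Fix $\alpha\in(0,1)$. A test is *valid* if it rejects with probability at most $\alpha$ at every fixed configuration in $H_0$.

We call $\Theta_0$ *algebraic* if it is defined by polynomial equations. Summing their squares gives $\Theta_0=\{P=0\}$ for a polynomial $P\ge0$. The *mediation null* is given by

$$
P(\theta)=\theta_1^2\cdots\theta_K^2,\qquad K\ge2 .
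$$

Partial conjunction nulls are also algebraic. So is the mediation null with a known common correlation between the estimates, after whitening.

We describe an alternative by a distribution $G$ on $\mathbb R^K$, which may depend on $m$. Under $\Pr_G$, the $\theta^i$ are drawn independently from $G$. Write $G=G_0+G_1$, where $G_0$ and $G_1$ are the restrictions of $G$ to $\Theta_0$ and its complement. Let $\varphi$ be the $\mathrm N(0,I_K)$ density and $\varphi_\theta=\varphi(\cdot-\theta)$. Put $f=G*\varphi$, $f_0=G_0*\varphi$ and $f_1=G_1*\varphi$.

Throughout, $\ell=\sqrt{\log m}$, and limits are taken as $m\to\infty$ with $K$ fixed. The constants $c,C>0$ may change between occurrences. Unless stated otherwise, they depend only on $K$ and the degree of $P$.

### 2.2 An Oracle Bound

Let $G^*$ be another distribution, with $f^*=G^**\varphi$. The Hellinger bound on total variation gives, for every test,

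$$
\bigl|\Pr\nolimits_G(\text{reject})-\Pr\nolimits_{G^*}(\text{reject})\bigr|
\le \sqrt m\,\bigl\|\sqrt f-\sqrt{f^*}\bigr\|_2
\le\Bigl(m\int\frac{(f-f^*)^2}{f+f^*}\Bigr)^{1/2}. \tag{2.1}
$$

A valid test has level $\alpha$ under every $G^*$ supported on $\Theta_0$.

The *oracle* knows $G$. It tests the simple null in which the effects are drawn from $G_0$, normalized to have mass one, against $G$. Define the signal-to-noise ratio $\Delta$ by

$$
\Delta^2=m\int\frac{f_1^2}{f}.
$$

**Lemma 2.1.** *The oracle's level $\alpha$ test, and hence every valid test, has power at most $\alpha+2\Delta$.*

*Proof.* Let $\varepsilon$ be the mass of $G_1$. By Cauchy–Schwarz, $\varepsilon\le\Delta/\sqrt m$, so we may assume $\varepsilon<1$. We have $\|\sqrt f-\sqrt{f_0}\|_2\le\Delta/\sqrt m$ and

$$
\bigl\|\sqrt{f_0}-\sqrt{f_0/(1-\varepsilon)}\bigr\|_2=1-\sqrt{1-\varepsilon}\le\varepsilon .
$$

Now apply (2.1). ∎

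## 3 Contrasts

### 3.1 Local and Product Contrasts

Let $\Theta_0=\{P=0\}$ with $P\ge0$. A filter discards observations that look null. We keep them, and arrange that their expected contributions vanish.

**Definition 3.1.** A *contrast* is a Borel function $w$ with $|w|\le1/2$ and $\int w\varphi_\theta=0$ for all $\theta\in\Theta_0$.

Fix a smooth nonzero function $\psi\ge0$ supported on the unit ball. For $u\in\mathbb R^K$ and an invertible matrix $V$, put $\chi(z)=\psi(V^{-1}(z-u))$. For $t\notin\Theta_0$ and an integer $j$, consider

$$
w=\frac{2^j}{\varphi_t}\,\frac{P(t-\nabla)\chi}{P(t)} . \tag{3.1}
$$

The ratio $\varphi_\theta/\varphi_t$ is a multiple of $e^{(\theta-t)\cdot z}$. Integration by parts therefore gives

$$
\int w\varphi_\theta=2^j\,\frac{P(\theta)}{P(t)}\int\chi\,\frac{\varphi_\theta}{\varphi_t}. \tag{3.2}
$$

This is zero for null effects and positive for all others, so different mediators cannot cancel. We call the contrasts of the form (3.1) *local*.

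For the mediation null we also use *product* contrasts. With $\xi\sim\mathrm N(0,1)$ and $y>0$, they have the form

$$
w(z)=\pm2^j\prod_{k=1}^K\Bigl(\mathbf 1\{|z_k-u_k|\le y\}-\Pr(|\xi-u_k|\le y)\Bigr). \tag{3.3}
$$

They resemble the numerator of the statistic of Zhao et al. (2017b), with null probabilities in place of empirical marginals.

### 3.2 The Testing Algorithm

Call $\{p/N:p\in\mathbb Z,\ |p|\le N^2\}$ the *grid of order* $N$. Let $\mathcal W_N$ consist of the zero function and all the above functions with $|w|\le1/2$ whose parameters $j,y,t,u,V$ have their entries in this grid. Then $|\mathcal W_N|\le(2N)^C$.

> **Algorithm 1** (Contrast test)
>
> 1. For each $N\ge1$ and $w\in\mathcal W_N$, compute $T_w=\prod_{i=1}^m(1+w(Z^i))$.
> 2. Set $T=\sum_{N\ge1}\bigl(N(N+1)|\mathcal W_N|\bigr)^{-1}\sum_{w\in\mathcal W_N}T_w$.
> 3. Reject $H_0$ if $T\ge1/\alpha$.

**Lemma 3.2.** *The contrast test is valid. If some $w\in\mathcal W_N$ satisfies*

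$$
\int w^2f\le\frac14\int wf, \tag{3.4}
$$

*then*

$$
\Pr\nolimits_G(T<1/\alpha)\le\alpha^{-1}(2N)^C\exp\Bigl(-\frac m2\int wf\Bigr).
$$

*The same bound holds at every fixed configuration whose empirical distribution is $G$.*

*Proof.* Under $H_0$, each $T_w$ has mean one, and so does $T$. Markov's inequality gives validity.

Since $(1+w)^{-1}\le1-w+2w^2$, under either kind of alternative we have

$$
\mathrm E\,T_w^{-1}\le\exp\Bigl(-m\int wf+2m\int w^2f\Bigr)\le\exp\Bigl(-\frac m2\int wf\Bigr).
$$

Use $T\ge(2N)^{-C}T_w$ and apply Markov's inequality to $T_w^{-1}$. ∎

Truncating the sum over $N$ preserves validity, and each power guarantee below uses only one value of $N$. By the last part of the lemma, these guarantees hold for fixed effects as well as random ones.

## 4 The Cost of Nuisance Effects

### 4.1 Matching the Oracle

Our main theorem places no condition on $G_0$.

**Theorem 4.1.** *Let $\Theta_0=\{P=0\}$ with $P\ge0$. Suppose that $G_1$ is carried by a union of $J$ Borel sets of diameter at most $1/\ell$, and that every $\theta$ in this union satisfies*

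$$
|\theta|\le R,\qquad \max_{|v|\le\ell}P(\theta+v)\le\Gamma P(\theta).
$$

*Then*

$$
\Pr\nolimits_G(T<1/\alpha)\le\alpha^{-1}(R+\Gamma+\log m)^C\exp\Bigl(-\frac{c\,\Delta^2}{J^2\Gamma^2}\Bigr).
$$

For $R\ge1$, one can always take $J\le(CR\ell)^K$. For the mediation null, one can take $\Gamma=(1+\ell/\tau)^{2K}$ when all coefficients of all mediators are at least $\tau$ in absolute value. This gives the following.

**Corollary 4.2.** *Consider the mediation null with arbitrary $G_0$, and fix $\lambda\ge1$. There is $C=C(K,\lambda)$ such that the power of the contrast test tends to one in each of the following cases.*

1. *All coefficients of all mediators have absolute value in $[(\log m)^{-\lambda},(\log m)^\lambda]$, and $\Delta\ge(\log m)^C$.*
2. *$G_1$ has at most $\lambda$ atoms and no other mass, their coordinates have absolute value in $[\ell/\lambda,(\log m)^\lambda]$, and $\Delta^2\ge C\log\log m$.*

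By Lemma 2.1, even the oracle is powerless when $\Delta\to0$. Multiplying $G_1$ by a factor larger than one, and scaling down $G_0$ accordingly, multiplies $\Delta^2$ by at least that factor. Hence the test needs only a polylogarithmic factor more mediators than the oracle.

The next theorem shows that the order $\log\log m$ in the second case is optimal, and that some power of $\log m$ is needed in the first. Losses of this kind are familiar in adaptive testing (Spokoiny, 1996).

**Theorem 4.3.** *Consider the mediation null, and let $1\le J\le(\log m)^{1/17}$. For large $m$ there is a finite family of distributions $G$ with the following properties. In each, $G_0$ is concentrated at the origin, $G_1$ consists of $J$ atoms with coordinates in $[c\ell,\ell]$, and $\Delta^2\ge cJ\log\log m$. Every valid test has power at most $\alpha+o(1)$ against at least one of them.*

### 4.2 Characterization of Null Sets

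Local null spaces are typically cones. A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. Within this class, the algebraic assumption is necessary.

**Theorem 4.4.** *Let $\Theta_0$ be a closed semialgebraic cone. Consider sequences of distributions for which $G_1$ is a single atom at $\ell a$, with $a\notin\Theta_0$ fixed.*

1. *If $\Theta_0$ is algebraic, then $P$ can be chosen homogeneous. With this choice, the contrast test has power tending to one whenever $\Delta^2/\log\log m\to\infty$.*
2. *If $\Theta_0$ is not algebraic, then for every $b\in(0,1/2)$ there is such a sequence in which the atom has mass $m^{-b}$, the oracle has power tending to one, and every valid test has power at most $\alpha+o(1)$. Here $\Delta^2\ge m^{1-2b}$.*

The second case includes the directional mediation null $\{\theta_1\theta_2\le0\}$.

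## 5 Case Study: The Mediation Null

### 5.1 Detection Boundaries

Let $G_1$ be an atom of mass $m^{-b+o(1)}$ at $\sqrt{2\log m}\,a$, where $a\notin\Theta_0$. Let $G_0$ consist of finitely many atoms, of masses $m^{-b_j+o(1)}$ at $\sqrt{2\log m}\,v_j$, where $v_j\in\Theta_0$. The points $a,v_j$ and exponents $b,b_j$ are fixed. Define

$$
A(z)=b+|z-a|^2,\qquad B(z)=\min_j\bigl(b_j+|z-v_j|^2\bigr),
$$

$$
\mathcal E=1+\max_z\bigl\{\min(A(z),B(z))-2A(z)\bigr\}.
$$

**Theorem 5.1.** *If $\mathcal E>0$, the contrast test has power tending to one. If $\mathcal E<0$, the oracle and every valid test have power at most $\alpha+o(1)$.*

*Proof.* At the point $\sqrt{2\log m}\,z$ we have $f_1=m^{-A(z)+o(1)}$ and $f_0=m^{-B(z)+o(1)}$, uniformly in $z$. Laplace's method gives $\Delta^2=m^{\mathcal E+o(1)}$. Apply Corollary 4.2 and Lemma 2.1. ∎

We next remove all restrictions on the configuration. Let $\mathcal A(b,\tau)$ be the set of fixed configurations in which at least $m^{1-b}$ candidates have $\min_k|\theta^i_k|\ge\tau$. No upper bound is placed on any effect. Put

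$$
\rho_K(b)=\begin{cases}
\dfrac{2K-1}{K}\Bigl(b-\dfrac12\Bigr), & \dfrac12<b\le1-\dfrac1{4K},\\[2ex]
\Bigl(1-\sqrt{(1-b)/K}\Bigr)^2, & 1-\dfrac1{4K}\le b<1 .
\end{cases}
$$

The function $\rho_1$ is the Ingster–Donoho–Jin boundary.

**Theorem 5.2.** *Consider the mediation null, and fix $r>0$.*

1. *Let $1/2<b<1$ and $\tau=\sqrt{2r\log m}$. If $r>\rho_K(b)$, the power of the contrast test tends to one uniformly over $\mathcal A(b,\tau)$. If $r<\rho_K(b)$, every valid test has worst-case power at most $\alpha+o(1)$ over $\mathcal A(b,\tau)$.*
2. *Let $0<b<1/2$ and $\tau=m^{-r}$. The first conclusion holds if $r<(1-2b)/(4K)$, and the second holds if $r>(1-2b)/(4K)$.*

### 5.2 Weak Mediators

For polynomially small effects, the factor $\Gamma$ in Theorem 4.1 matters. When $K=2$, a different ratio applies. Let $G^{(1)}$ and $G^{(2)}$ be the images of $G$ under the projections on the two coordinate axes, and put $f^{(k)}=G^{(k)}*\varphi$. Define

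$$
d=f-f^{(1)}-f^{(2)}+\varphi,\qquad \bar f=f+f^{(1)}+f^{(2)}+\varphi,\qquad \widetilde\Delta^2=m\int\frac{d^2}{\bar f}.
$$

**Theorem 5.3.** *Consider the mediation null with $K=2$.*

1. *If $G(\{0\})\ge1/2$, every valid test has power at most $\alpha+\sqrt5\,\widetilde\Delta$.*
2. *For every $G$, some valid test has power at least $1-\alpha^{-1}\exp(-\widetilde\Delta^2/32)$.*
3. *If $G_1$ is supported on $\{|\theta|\le R\}$, where $R\ge2+\log m$, the contrast test has power at least $1-\alpha^{-1}R^C\exp(-c\widetilde\Delta^2/R^6)$.*

Thus, when at least half the mass is at the origin, $\widetilde\Delta$ determines detectability for mediators of any sizes and signs.

For example, let $G=(1-\varepsilon)\delta_0+\varepsilon\delta_{(\tau,\tau)}$, with $\varepsilon\le1/2$ and $0<\tau\le1$. Then $\widetilde\Delta\le C\sqrt m\,\varepsilon\tau^2$. The oracle succeeds with the sample mean once $\sqrt m\,\varepsilon\tau\to\infty$. So the lower bound on the coefficients in Corollary 4.2 cannot be dropped.

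## 6 Comparison with Multiple Testing Procedures

There are two common ways to test $H_0$. One runs a procedure that controls the familywise error rate (FWER), such as a two-stage procedure, and asks whether it rejects anything. The other combines the joint significance $p$-values by Fisher's method, Simes' method or higher criticism. The resulting tests are *monotone*: they are nondecreasing functions of the $|Z^i_k|$.

Take $K=2$ and

$$
G=(1-m^{-b})\,\delta_0+m^{-b}\,\delta_{(\tau,\tau)},\qquad 0<b<1. \tag{6.1}
$$

For $\tau=\sqrt{2r\log m}$, Theorem 5.1 applies with $B(z)=|z|^2$. The maximization reduces to the line through $a$, and gives the boundary $r=\rho_1(b)/2$, where $\rho_1(b)=0$ for $b\le1/2$.

**Theorem 6.1.** *Assume (6.1), with $0<\tau\le\sqrt{2r\log m}$.*

1. *If $r<(1-\sqrt{1-b})^2/2$, every procedure that controls the FWER at level $\alpha$ at all configurations makes a rejection with probability at most $\alpha+o(1)$.*
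2. *Every valid monotone test has power at most $\alpha+o(1)$ if $b\le1/2$ and $r<b/2$, or if $b>1/2$ and $r<(1-\sqrt{(1-b)/2})^2$.*

Table 6.1 compares the thresholds. Since $r$ is proportional to the sample size, their ratios are ratios of sample sizes. The first bound covers every choice of filter, and it exceeds the boundary of the contrast test exactly when $b<3/4$.

| $b$ | Contrast test and oracle | Any FWER procedure (lower bound) | Any monotone test (lower bound) |
|---|---|---|---|
| 0.40 | 0 | 0.025 | 0.200 |
| 0.55 | 0.025 | 0.054 | 0.276 |
| 0.75 | 0.125 | 0.125 | 0.418 |

*Table 6.1: The value of $r$ needed for detection under (6.1).*

## 7 Concluding Remarks

For mediators with coefficients between fixed powers of $\log m$, one valid test attains the oracle's detection boundary under every distribution of nuisance effects. That distribution does affect the boundary, as Theorems 5.1 and 5.2 show, but it need not be known.

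Our constants are not optimized, and we make no claim about power at moderate $m$. For general $G_1$, the optimal power of $\log m$ remains open. For $K\ge3$ and polynomially weak mediators, we have found only the minimax exponent. We have also not treated dependence between candidates.

## Appendix: Proofs

### Proof of Theorem 4.1

We may take the $J$ sets to be disjoint. For one of them, $S$, let $\varepsilon=G_1(S)$ and $f_S=\int_S\varphi_\theta\,dG_1(\theta)$. By Minkowski's inequality we can choose $S$ so that

$$
\Delta_S^2:=m\int f_S^2/f\ \ge\ \Delta^2/J^2 .
$$

Note that $\Gamma\ge1$ and $\Delta^2\le m$. The asserted bound is trivial for small $c$ if $\Delta_S^2<2$ or $\Gamma^2>m$, so we exclude these cases. Since $f_S\le f$, we have $\varepsilon\ge\Delta_S^2/m\ge1/m$.

Let $N=\lceil C_0(R+\Gamma+\log m)\rceil$ with $C_0$ large. The constants in the four steps below do not depend on $C_0$.

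*Step 1: choice of $t$.* Let $\theta^*$ minimize $P$ on the closure of $S$. The condition involving $\Gamma$ holds at $\theta^*$ by continuity, and it forces $P(\theta^*)>0$. All norms on polynomials of bounded degree are equivalent, so

$$
|\partial^\nu P(\theta^*)|\le C\Gamma\ell^{-|\nu|}P(\theta^*)
$$

for every multi-index $\nu$. Round $\theta^*$ to a grid point $t$. By Taylor's formula, for large $C_0$ we have $P(\theta^*)/2\le P(t)\le2P(\theta^*)$. Consequently, for all $\nu$ and all $\theta\in S$,

$$
|\partial^\nu P(t)|\le C\Gamma\ell^{-|\nu|}P(t),\qquad P(\theta)\ge P(t)/2,\qquad |\theta-t|\le2/\ell . \tag{A.1}
$$

Let $D=\{|z-t|\le C_1\ell\}$, with $C_1\ge1$ large enough that $\int_{D^c}f_S\le1/m$. For $\theta\in S$, the function $\log(\varphi_\theta/\varphi_t)$ is bounded on $D$ by a constant. Hence $c\varepsilon\varphi_t\le f_S\le C\varepsilon\varphi_t$ on $D$. The function

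$$
h=\varepsilon^2\varphi_t^2/f
$$

therefore satisfies

$$
m\int_Dh\ge c(\Delta_S^2-1)\ge c\Delta_S^2/2,\qquad h\le C\varepsilon\varphi_t\ \text{ on } D. \tag{A.2}
$$

*Step 2: log-concavity.* Consider $\theta\sim G$ and $Z\sim\mathrm N(\theta,I_K)$. Then

$$
\nabla\log f(z)=\mathrm E[\theta-z\mid Z=z],\qquad \nabla^2\log f(z)=\operatorname{Cov}(\theta\mid Z=z)-I_K .
$$

Thus $\nabla^2\log h\preceq-I_K$. In particular, $h$ is log-concave for every $G$.

As in Jiang and Zhang (2009), Jensen's inequality gives

$$
|\nabla\log f(z)|^2\le2\log \mathrm E\bigl[e^{|\theta-z|^2/2}\mid Z=z\bigr]\le2\log(1/f(z)). \tag{A.3}
$$

On $D$ we have $f\ge c\varepsilon\varphi_t\ge m^{-C}$. So $\log h$ is Lipschitz on $D$ with constant $C\ell$.

Let $h_*=h(z_0)$ be the maximum of $h$ on $D$, and let $L=\{z\in D:h(z)\ge h_*/e\}$. This set is convex. By the Lipschitz bound, it contains a ball of radius $c/\ell$.

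If $z\in D$ and $h(z)\ge h_*e^{-n}$ with $n\ge1$, concavity gives $z_0+(z-z_0)/n\in L$. Writing $|L|$ for volume, we obtain

$$
\int_Dh\le\sum_{n\ge1}h_*e^{1-n}n^K|L|\le Ch_*|L| . \tag{A.4}
$$

*Step 3: choice of $u$ and $V$.* Let $\mathbb B$ be the unit ball. John's ellipsoid theorem gives $u_0$ and $V_0$ with

$$
u_0+V_0\mathbb B\subset L\subset u_0+KV_0\mathbb B .
$$

The singular values of $V_0$ lie between $c/\ell$ and $C\ell$. Round $u_0$ and $V_0/2$ to the grid, obtaining $u$ and $V$. The rounding errors are at most $C/(C_0\ell)$. For large $C_0$, it follows that

$$
u+V\mathbb B\subset L,\qquad\|V^{-1}\|\le C\ell,\qquad|\det V|\ge c|L| .
$$

The corresponding $\chi$ is supported on $L$, has $\int\chi\ge c|L|$, and satisfies $|\partial^\nu\chi|\le C\ell^{|\nu|}$ for $|\nu|\le\deg P$. Expanding $P(t-\nabla)$ about $t$ and using (A.1),

$$
|P(t-\nabla)\chi|\le C\,\Gamma P(t)\,\mathbf 1_L .
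$$

*Step 4: choice of $j$.* Let $w$ be given by (3.1), and write $\kappa=2^j$. By (3.2), effects outside $S$ contribute nonnegatively to $\int wf$. By (A.1),

$$
\int wf\ge\frac\kappa2\int\chi\,\frac{f_S}{\varphi_t}\ge c\kappa\varepsilon|L| .
$$

On $L$ we have $f/\varphi_t^2\le e\varepsilon^2/h_*$, and (A.2) gives $1/\varphi_t\le C\varepsilon/h_*$. Hence

$$
|w|\le\frac{C\kappa\Gamma\varepsilon}{h_*},\qquad\int w^2f\le\frac{C\kappa^2\Gamma^2\varepsilon^2|L|}{h_*} .
$$

Take $\kappa$ within a factor two of $c_0h_*/(\varepsilon\Gamma^2)$, with $c_0$ a small constant. Then $|w|\le1/2$ and (3.4) holds.

By (A.2), $c/(m\ell^K)\le h_*/\varepsilon\le C$. Thus $|j|\le C\log m\le N$, and $w\in\mathcal W_N$. Finally, (A.2) and (A.4) give

$$
m\int wf\ge\frac{c\,mh_*|L|}{\Gamma^2}\ge\frac{c\Delta_S^2}{\Gamma^2}.
$$

Lemma 3.2 completes the proof. ∎

### Proof of Theorem 4.3

Let $\eta=1/(4\sqrt K)$ and $M=\lceil\eta\sqrt\ell\,\rceil$. Choose points $t^1,\dots,t^M$ on the diagonal of $[\eta\ell,2\eta\ell]^K$, at mutual distances at least $\sqrt\ell$. Then $|t^j|^2\le\frac14\log m$, and $J\le M^{1/4}$ for large $m$. Put

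$$
\lambda=\tfrac14\log M,\qquad\varepsilon_j=(\lambda/m)^{1/2}e^{-|t^j|^2/2}.
$$

For each $S\subset\{1,\dots,M\}$ of size $J$, let $G^S$ give mass $\varepsilon_j$ to $t^j$ for $j\in S$, and the remaining mass to the origin.

On the unit ball about $2t^j$ we have, for every $k$,

$$
\varepsilon_k\varphi_{t^k}(z)/\varphi(z)\le(\lambda/m)^{1/2}e^{|z|^2/4}\le m^{-1/4+o(1)}.
$$

So $f\le2\varphi$ on that ball. Since $\varphi_t^2/\varphi=e^{|t|^2}\varphi_{2t}$,

$$
\Delta^2\ge m\sum_{j\in S}\varepsilon_j^2\int\varphi_{t^j}^2/f\ge cJ\lambda\ge cJ\log\log m .
$$

Let $\Lambda_S$ be the likelihood ratio of $\Pr_{G^S}$ against the configuration in which all effects are zero. Under that configuration,

$$
\mathrm E\,\Lambda_S\Lambda_{S'}=\Bigl(1+\sum_{j\in S,\,k\in S'}\varepsilon_j\varepsilon_k\bigl(e^{t^j\cdot t^k}-1\bigr)\Bigr)^m
\le\exp\bigl(\lambda|S\cap S'|+\lambda J^2e^{-\ell/2}\bigr).
$$

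The last term in the exponent tends to zero. For independent uniform $S$ and $S'$, Hoeffding's comparison of the hypergeometric and binomial distributions gives

$$
\mathrm E\,e^{\lambda|S\cap S'|}\le\exp(J^2e^\lambda/M)\le\exp(M^{-1/4})\to1 .
$$

The average of the $\Lambda_S$ therefore tends to one in $L^2$. Hence the average power of a valid test is at most $\alpha+o(1)$. ∎

### Proof of Theorem 4.4

*Part 1.* Let $P_j$ be the homogeneous component of degree $j$ of a defining polynomial of degree $n$. Since $\Theta_0$ is a cone, every $P_j$ vanishes on it. So $\sum_j|\theta|^{2(n-j)}P_j(\theta)^2$ is homogeneous and nonnegative, with zero set $\Theta_0$. For this polynomial, Theorem 4.1 applies with $J=1$, $R=\ell|a|$, and $\Gamma$ independent of $m$.

*Part 2.* We use moment matching, as in Lepski et al. (1999) and Cai and Low (2011). Constants may now depend on $\Theta_0$ and $b$.

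We need the following theorem of Sadullaev (1983). Let $X\subset\mathbb C^K$ be an irreducible algebraic variety, and let $E\subset X$ be compact and not pluripolar in $X$. Then for each $a_0\in X$ there is $M\ge2$ such that

$$
|p(a_0)|\le M^n\max_E|p| \tag{A.5}
$$

for all $n$ and all polynomials $p$ of degree at most $n$.

Since $\Theta_0$ is not algebraic, its real Zariski closure contains a point $a_0\notin\Theta_0$. Let $W$ be an irreducible component of this closure that contains $a_0$. The semialgebraic set $\Theta_0\cap W$ is Zariski dense in $W$, so it has the same dimension as $W$. The singular locus of $W$ has smaller dimension (Bochnak et al., 1998, Sections 2.8 and 3.3). Hence $\Theta_0$ contains a compact neighborhood $E$, in $W$, of a nonsingular point of $W$.

The complexification $X$ of $W$ is irreducible. In local coordinates on $X$, the set $E$ contains a real cube of full dimension, so it is not pluripolar. Thus (A.5) holds with $E\subset\Theta_0$. When $\Theta_0$ has interior, as the directional null does, (A.5) also follows from Chebyshev's extrapolation bound on a line through $a_0$.

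Take $n=\lfloor b\log m/(2\log M)\rfloor$. By (A.5) and the Hahn–Banach theorem, there is a signed measure on $E$, of total variation at most $M^n\le m^{b/2}$, with the same moments as $\delta_{a_0}$ up to degree $n$. Let $\sigma=\sigma_+-\sigma_-$ be its image under multiplication by $\eta\ell$, where $\eta>0$ is a small constant. This measure is supported on $\Theta_0$.

Put $a=\eta a_0$ and $\nu=\delta_{\ell a}-\sigma$. The moments of $\nu$ vanish up to degree $n$. Hence

$$
\int\frac{(\nu*\varphi)^2}{\varphi}=\iint e^{s\cdot t}\,d\nu(s)\,d\nu(t)
\le\|\nu\|^2\sum_{k>n}\frac{(C\eta^2\log m)^k}{k!}\le\frac{\|\nu\|^2}{m^2}.
$$

The last step holds for small $\eta$, because $n+1\ge c\log m$ and $\sum_{k>n}x^k/k!\le(ex/(n+1))^{n+1}$ for $0\le x\le n+1$.

Let $\varepsilon=m^{-b}$, so that $\varepsilon\|\nu\|\le2m^{-b/2}$. Let $G$ be $\varepsilon(\delta_{\ell a}+\sigma_-)$ plus the remaining mass at the origin. Then $G^*=G-\varepsilon\nu$ is a distribution on $\Theta_0$. For large $m$ we have $f\ge\varphi/2$, so the right side of (2.1) tends to zero. This bounds the power of every valid test.

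The mean of $Z^i$ under $G$ differs from its mean under the oracle's null by $\varepsilon(\ell a+o(1))$. This is much larger than $m^{-1/2}$, and the variances are bounded under both hypotheses. So the oracle succeeds by using the sample mean. Finally, $\Delta^2\ge m\varepsilon^2$ by Cauchy–Schwarz. ∎

### Proof of Theorem 5.2

*Upper bounds.* Let $G$ be the empirical distribution of a configuration in $\mathcal A(b,\tau)$. For an integer $y\ge1$, put $p=\Pr(|\xi|>y)$ and $q(x)=\Pr(|x+\xi|>y)$. The function $q$ increases with $|x|$, so $q\ge p$. Consider

$$
w=\kappa\prod_k\bigl(\mathbf 1\{|z_k|>y\}-p\bigr),
$$

which has the form (3.3) when $\kappa$ is a power of two. Then $\int wf=\kappa\mu$, where

$$
\mu=\int\prod_k\bigl(q(\theta_k)-p\bigr)\,dG\ \ge\ \mu_0:=m^{-b}\bigl(q(\tau)-p\bigr)^K .
$$

Under $\varphi_\theta$, the $k$th factor of $w$ has second moment at most $q(\theta_k)$. Distinguishing whether some $q(\theta_k)\le2p$, we find

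$$
\prod_kq(\theta_k)\le2p+2^K\prod_k\bigl(q(\theta_k)-p\bigr).
$$

Hence $\int w^2f\le\kappa^2(2p+2^K\mu)$. Let $\kappa$ be the largest power of two not exceeding $2^{-K-3}\min(1,\mu_0/p)$. Then (3.4) holds, and

$$
m\int wf\ge c\,m\mu_0\min(1,\mu_0/p). \tag{A.6}
$$

In both cases below, $w\in\mathcal W_N$ with $N=O(\log m)$. By Lemma 3.2, it suffices that (A.6) grows like a positive power of $m$.

For part 2, take $y=1$. Then $q(\tau)-p\ge c\tau^2$, and the right side of (A.6) is at least $cm^{1-2b-4Kr}$.

For part 1, define

$$
A_x=b+K(x-\sqrt r)_+^2,\qquad F(r)=\max_{0\le x\le1}\bigl(1+x^2-2A_x\bigr).
$$

The maximum is attained at $x=\min\{1,2K\sqrt r/(2K-1)\}$. Substitution shows that $F(r)$ has the sign of $r-\rho_K(b)$.

With this $x$, take $y=\lceil x\sqrt{2\log m}\,\rceil$. Then $p=m^{-x^2+o(1)}$ and $\mu_0=m^{-A_x+o(1)}$. The exponent of $m$ in (A.6) tends to $\min(1-A_x,\,1+x^2-2A_x)$. Since $x\le1$, this is positive when $F(r)>0$.

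*Lower bounds.* In each case we give the mediators mass $\varepsilon=2m^{-b}$. A configuration drawn from $G$ then lies in $\mathcal A(b,\tau)$ with probability tending to one, so it suffices to bound the power under $G$.

For part 1, write $F(r)=-2\eta<0$ and take $a=(\sqrt r,\dots,\sqrt r)$. Given $z$, let $x=\min_k|z_k|$, which is its distance to $\Theta_0$. Then $A(z)\ge A_x$. Choose finitely many $v_j\in\Theta_0$, with equal masses, such that $B(z)\le x^2+\eta$ whenever $|z-a|\le1$. There are three cases.

- If $|z-a|>1$, then $1-A(z)\le-b$.
- If $x\ge1$, then $1-A(z)\le1-A_1\le-\eta$.
- Otherwise, $1+B(z)-2A(z)\le F(r)+\eta=-\eta$.

Thus $\mathcal E<0$, and Theorem 5.1 applies.

For part 2 and $S\subset\{1,\dots,K\}$, let $\nu_S$ be the distribution whose coordinates are independent and uniform on $\{-\tau,\tau\}$ in $S$, and zero outside $S$. Let $G$ be $\varepsilon\sum_{K-|S|\text{ even}}\nu_S$ plus the remaining mass at the origin. Define $G^*$ in the same way using odd $K-|S|$. Then $G^*$ is supported on $\Theta_0$, and

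$$
G-G^*=\varepsilon\bigl(\tfrac12\delta_{-\tau}+\tfrac12\delta_\tau-\delta_0\bigr)^{\otimes K}.
$$

Since $f\ge\varphi/2$ for large $m$, the square of the right side of (2.1) is at most

$$
2m\varepsilon^2\bigl(\cosh(\tau^2)-1\bigr)^K\le Cm^{1-2b-4Kr}\to0 . \qquad∎
$$

### Proof of Theorem 5.3

*Part 1.* Since $G(\{0\})\ge1/2$, the measure $G^*=G^{(1)}+G^{(2)}-\delta_0$ is a distribution on $\Theta_0$. We have $f-f^*=d$ and $\varphi\le2f$. Hence $\bar f=f+f^*+2\varphi\le5(f+f^*)$, and (2.1) applies.

*Part 2.* For bounded $g$, with $\xi$ and $\xi'$ independent standard normal variables, put

$$
\Pi g(z)=g(z)-\mathrm Eg(z_1,\xi)-\mathrm Eg(\xi,z_2)+\mathrm Eg(\xi,\xi').
$$

This function has mean zero at every null parameter. By Fubini's theorem and Jensen's inequality,

$$
\int(\Pi g)f=\int g\,d,\qquad\int(\Pi g)^2f\le4\int g^2\bar f . \tag{A.7}
$$

Since $|d|\le\bar f$, the function $w=\Pi(d/\bar f)/16$ is a contrast. It satisfies (3.4), and $m\int wf=\widetilde\Delta^2/16$. Reject when $T_w\ge1/\alpha$, and argue as in Lemma 3.2.

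*Part 3.* We may assume $\widetilde\Delta^2\ge R^6$. Null effects contribute nothing to $d$. So $d$ is the convolution of $\varphi$ with a signed measure of total variation at most $4$ on $\{|\theta|\le R\}$.

Put $h=d^2/\bar f$, so that $h\le|d|$. Outside $\{|z|\le3R\}$, we have $h<1/m$, and the integral of $h$ over that region is at most $1/m$. Since $R>3$, the maximum $h_*$ of $h$ satisfies

$$
mh_*\ge\frac{\widetilde\Delta^2-1}{9\pi R^2}\ge1 .
$$

It is therefore attained at a point $z_0$ with $|z_0|\le3R$, and $|d(z_0)|\ge h_*\ge1/m$.

Apply (A.3) to the mixture density $\bar f/4\ge\varphi/4$. It shows that $\bar f\le C\bar f(z_0)$ within distance $1/R$ of $z_0$. Since $h\le h_*$, we also have $|d|\le C|d(z_0)|$ there.

Restrict $d$ to any segment of half-length $1/R$ centered at $z_0$. By Fourier inversion, its $n$th derivative is bounded by $4\,\mathrm E|\xi|^n\le4\sqrt{n!}$. For $n=\lceil\log m\rceil+4$, it therefore differs from its Taylor polynomial of degree $n-1$ by at most $4R^{-n}\le1/(8m)$. By Bernstein's inequality, the derivative of this polynomial on the middle half of the segment is at most $CnR|d(z_0)|$ in absolute value. Since $n\le CR$,

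$$
|d(z)-d(z_0)|\le|d(z_0)|/2\qquad\text{for }|z-z_0|\le c/R^2 .
$$

For $N=\lceil C_0R^2\rceil$ with $C_0$ large, this disc contains a square $Q$ of area at least $c/R^4$ whose center and half-width are on the grid. Let $w=\pm\kappa\,\Pi\mathbf 1_Q$, with the sign of $d(z_0)$. By (A.7),

$$
\int wf\ge\tfrac12\kappa|d(z_0)||Q|,\qquad\int w^2f\le C\kappa^2\bar f(z_0)|Q| .
$$

Take $\kappa$ to be a power of two within a factor two of $c_0|d(z_0)|/\bar f(z_0)$, with $c_0$ small. Then $c/m\le\kappa\le1/2$, so $w$ is a product contrast in $\mathcal W_N$. It satisfies (3.4), and

$$
m\int wf\ge c\,mh_*|Q|\ge c\widetilde\Delta^2/R^6 .
$$

Apply Lemma 3.2. ∎

### Proof of Theorem 6.1

*Part 1.* Put $s=\sqrt{2r}$, so that $s<1-\sqrt{1-b}$. Choose $\eta>0$ with $2s(1+\eta)-s^2<b$. By Gaussian tail bounds, with probability tending to one every observation satisfies $|Z^i|\le(1+\eta)\sqrt{2\log m}$. For the mediators, this uses $s+\sqrt{1-b}<1$.

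On this event, the posterior probability that candidate $i$ is a mediator satisfies, for every $i$,

$$
\frac{f_1(Z^i)}{f(Z^i)}\le2m^{-b+2s(1+\eta)-s^2}\to0 .
$$

If the procedure rejects anything, consider the smallest rejected index. The probability that it exists and is a mediator tends to zero. The probability that it exists and is null is at most $\alpha$.

*Part 2.* Let $\varepsilon=m^{-b}$ and $M_i=\min_k|Z^i_k|$. For $y\ge0$, write $p=\Pr(|\xi|>y)$ and $q=\Pr(|\tau+\xi|>y)$. Then

$$
\Pr(M_i>y)=(1-\varepsilon)p^2+\varepsilon q^2 .
$$

The assumption on $r$ says that $b+2(x-\sqrt r)_+^2>x^2$ on $[0,1]$. By continuity, this holds on $[0,1+\eta]$ for some $\eta>0$. Put $y_m=(1+\eta)\sqrt{2\log m}$. Gaussian tail bounds give $\varepsilon q^2\le p/2$ for all $y\le y_m$, once $m$ is large.

It follows that $\Pr(M_i>y)\le p$ for $y\le y_m$. This is immediate if $p\le1/2$. Otherwise it follows from $p^2+\varepsilon(1-p^2)\le p$. Thus $\min(M_i,y_m)$ is stochastically smaller than $|\xi|$, and $\max_iM_i\le y_m$ with probability tending to one.

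By symmetry, the coordinate $k_i$ at which the minimum is attained is independent of $M_i$. Given the $k_i$, form the null configuration in which candidate $i$ has effect zero in coordinate $k_i$ and a very large effect in the other coordinate. We can couple data $\widetilde Z$ from this configuration with $Z$ so that $|\widetilde Z^i_{k_i}|\ge\min(M_i,y_m)$ for every $i$.

If the large effect grows fast enough, then $|\widetilde Z^i_k|\ge|Z^i_k|$ for all $i$ and $k$, with probability tending to one. On this event, a monotone test that rejects at $Z$ also rejects at $\widetilde Z$. By validity, its power is at most $\alpha+o(1)$. ∎
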